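# The Price of Legal Interpretability in Worst-Case Adaptive Sentencing Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Saturated Mechanistic Sentencing (SMS) model of Jin, Zheng and Guo is interpretable because each parameter vector is a sentencing rule. Their accuracy guarantee, however, concerns a lifted estimate that need not be a rule. We ask how many rules an accurate predictor needs if it must publish them before each case. Cases may depend on the past, the true rule is bounded and drifts at rate $\xi$, and there are $m$ multiplicative and $m$ additive features in $[0,1]$.

First, for sufficiently small noise, no way of combining $r\le cm$ rules guarantees relative error below order $m^{-7}$ under drift $e^{-cm/r}$. For means or medians of bounded rules, the guaranteed accuracy falls essentially to that of a constant sentence. Second, this is nearly sharp: without noise, a median of $r\le m$ rules, computed in exponential time, attains any inverse-polynomial error under drift $m^{-O(m/r)}$. Tolerating inverse-polynomial drift therefore takes $\Omega(m/\log m)$ rules, and $m$ rules suffice. Third, for small noise, we prove a weaker lower bound for decision trees of rules on binary features, and an exponential one for the lifted predictor with any estimator.

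## 1 Introduction

A sentencing predictor is expected both to be accurate and to give legal reasons. Jin, Zheng and Guo [1] address both demands. Their SMS model refines the S-model [2] by applying conviction-related features multiplicatively. Their Momentum LMS (MLMS) algorithm has relative error $O(\sigma+\sqrt\xi)$ under noise level $\sigma$ and drift rate $\xi$, with no independence assumption on the cases. We study how far this combination of accuracy and interpretability can be taken.

Firstly, the two properties belong to different objects. MLMS expands the product in the model and estimates a vector of exponential dimension, which generally corresponds to no rule. Dai et al. [3] later extracted a rule from such an estimate, but their regret theorem also concerns the lifted predictor. It is natural to hope that a better algorithm could maintain one rule, or a few, and still have a good guarantee.

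Secondly, recent progress on drifting parameters does not settle this. Fast dynamic regret is known for mixable losses [4], and the minimax rate for proper learning with exp-concave losses on convex domains is known up to logarithms [5]. The SMS rules form a nonconvex subset of the lifted space, so these results do not produce rules.

Thirdly, the theory of simple online predictors leaves the quantitative question open. Angluin [6] showed that proper learning can require superpolynomially many mistakes. The closest general result is due to Hanneke, Livni and Moran [7], who characterize mistake bounds by a Helly-type number. They also show that majority votes of size proportional to the dual VC dimension suffice. To the best of our knowledge, no bound was known for smaller combinations of SMS rules.

Our contributions, for bounded true rules and cases that may depend on the past, are as follows.

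- **A nearly tight trade-off.** For real-valued features, zero noise and $r\le cm$, consider the largest drift under which $r$ published rules can sustain error $m^{-8}$. It lies between $m^{-Cm/r}$ and $e^{-cm/r}$. The impossibility result allows an arbitrary function of the exact values of the rules.
- **Collapse to a constant sentence.** For bounded rules combined in a Lipschitz way, the same trade-off holds at every fixed accuracy between that of the best constant sentence and 1.
- **Binary features and lifted predictors.** For small noise, decision trees of rules suffer the same collapse on binary features under inverse-polynomial drift, unless their depth is at least $\sqrt m/\mathrm{polylog}\,m$. With real-valued features, the lifted predictor of [1] collapses under drift $e^{-cm}$ whatever estimator it uses.

Several tools are borrowed. Our adversary follows Angluin's approximate fingerprints [6], and our algorithm combines sampled majorities [7, 8] with the weight floor of Littlestone and Warmuth [9]. Deterministic sketches are known to miss a spike in noise, both for linear measurements [10] and in communication models [11]. We also use the monotone sandwiching of Meka and Zuckerman [12]. The new steps are an embedding of spike detection in the SMS model and two collision lemmas for nonlinear measurements.

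Section 2 presents the model, the algorithm and the main theorems. Section 3 describes the hard instances and compares predictors. Section 4 concludes, and Appendix A contains the proofs.

## 2 Sentence Length Prediction with Published Rules

### 2.1 Saturated Mechanistic Sentencing Model

We measure sentences in units of the statutory maximum and fix a minimum $L\in(0,1/2]$. The two ranges in [1] give $L=1/6$ and $L=3/10$. Let $S(t)=\min\{1,\max\{L,t\}\}$, $m\ge2$ and $d=2m+5$.

A *case* is $x=(a,\chi,z,v)\in\mathcal X=[0,1]^d$. It consists of a starting point, four rescaled victim counts, $m$ conviction-related features and $m$ other features. A *rule* is $\theta=(b,p,q,\eta)\in\mathbb R^d$, with *score*

$$
f_\theta(x)=(a+b^\top\chi)\,A_\theta(x)\,(1+\eta+q^\top v),\qquad A_\theta(x)=\prod_{i=1}^m(1+p_iz_i).
$$

Sentences are generated by
$$y_{k+1}=S\big(f_{\theta_k}(x_k)+\varepsilon_{k+1}\big).$$

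A *predictor* maps each history $(x_i,y_{i+1})_{i<k}$ measurably to a description of a function $g_k:\mathcal X\to[L,1]$. It publishes $g_k$, receives $x_k$, and predicts $\hat y_{k+1}=g_k(x_k)$. MLMS has this form.

**Definition 2.1.** Let $\Theta=[-1/2,1/2]^d$. We consider three kinds of published function.

- An *$r$-panel* is $g=\Psi(f_{\theta^1},\dots,f_{\theta^r})$, with arbitrary real rules and arbitrary $\Psi$. For $\Lambda\ge1$, it is *$\Lambda$-stable* if its rules lie in $\Theta$ and, for all $x,x'$,
$$|g(x)-g(x')|\le\Lambda\max_l|S(f_{\theta^l}(x))-S(f_{\theta^l}(x'))|.$$
- A *depth-$r$ tree* has sentences at its leaves and tests $f_\theta(x)\ge t$ at its internal nodes. Each node has its own $t$ and $\theta$, subject only to $p_i>-1$ for all $i$.
- A *lifted function* is $g=G\circ\hat f$, where $G$ is nondecreasing and $\hat f$ is affine in each $z_i$ separately.

**Remark 2.2.** The mean, median, minimum and maximum of the sentences of rules in $\Theta$ are 1-stable. For the ranges in [1], any function of $r$ such sentences rounded to months is a tree of depth $7r$. The predictors $S_k(\varphi_k^\top\hat\theta_k)$ and $G_k(\varphi_k^\top\hat\theta_k)$ of [1] are lifted functions.

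### 2.2 Algorithm Design

**Notations and Assumptions**

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector, and $t_\pm=\max\{\pm t,0\}$. Positive constants $c,C$ depend only on $L$ unless stated otherwise. Fix $\tau\ge3$ with $e^{1-\tau}(\tau+5/2)\le L/2$, and let $K=e^{\tau+1}$. Any larger constant $K$ would serve equally well.

**Assumption 2.3.** The sequence $(x_k,\theta_k)\in\mathcal X\times\Theta$ is adapted to a filtration $\{\mathcal F_k\}$, satisfies $A_{\theta_k}(x_k)\le K$, and
$$\limsup_{T-T'\to\infty}\frac1{T-T'}\sum_{k=T'+1}^T\|\theta_k-\theta_{k-1}\|_\infty\le\xi .$$

**Assumption 2.4.** The noise is adapted, and $\varepsilon_{k+1}\sim N(0,\sigma^2)$ is independent of $\mathcal F_k$. We allow $\sigma=0$.

Data satisfying both assumptions form a *$(\xi,\sigma)$-stream*. As in [1], a case may depend on the whole past, and hence on $g_k$. Unlike [1], we measure drift in the coefficients of the rule itself.

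**The Median Panel Algorithm**

Fix an odd $r$ and $\delta\in(0,1)$. Let $\Delta=\delta/(C_0m^2)$, with $C_0$ from Lemma A.1. Choose $\Delta$-nets in the sup norm, $\mathcal N\subset\Theta$ and $\mathcal G\subset\mathcal X\times[L,1]$, of sizes at most $\Delta^{-d}$ and $\Delta^{-d-1}$. Each $(\bar x,\bar y)\in\mathcal G$ defines a loss on $\mathcal N$:

$$
\ell(\theta)=\begin{cases}\big(|S(f_\theta(\bar x))-\bar y|-3\delta\big)_+,&A_\theta(\bar x)\le2K,\\ 1,&\text{otherwise.}\end{cases}
$$

Let $\mathcal E$ consist of the sets $\{\ell\ge i\delta\}$, over all these losses and all integers $1\le i\le1/\delta$. Then $|\mathcal E|\le\Delta^{-d-2}$. Put $\alpha=\frac18\Delta^{2(d+2)/r}$.

> **Algorithm 1 (Adaptive Median Panel).** Give each rule in $\mathcal N$ weight 1. At time $k$, let $W_k$ be the total weight.
>
> 1. Choose $\theta^1,\dots,\theta^r\in\mathcal N$, with repetitions allowed, so that every set in $\mathcal E$ of weight at most $\alpha W_k$ contains fewer than $r/2$ of them.
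> 2. Publish the median of $S(f_{\theta^1}),\dots,S(f_{\theta^r})$.
> 3. Round $(x_k,y_{k+1})$ to $\mathcal G$, obtaining a loss $\ell_k$.
> 4. For every $\theta$ of weight at least $\alpha W_k/(2|\mathcal N|)$, multiply its weight by $1-\ell_k(\theta)/2$.

The algorithm takes exponential time. It serves to show that our impossibility results are nearly sharp.

### 2.3 Main Theorems

We use the metric of [1],
$$RA(T)=1-\frac1T\sum_{k=1}^T\frac{|y_{k+1}-\hat y_{k+1}|}{y_{k+1}},$$
and write $\underline{RA}$ and $\overline{RA}$ for its lower and upper limits. We first give the guarantee.

**Theorem 2.5.** For every odd $r$ and $\delta\in(0,1)$, Algorithm 1 publishes 1-stable $r$-panels. On every $(\xi,\sigma)$-stream it satisfies

$$
\underline{RA}\ge1-C\delta-C\Big(\frac m\delta\Big)^{Cm/r}\Big(\sigma e^{-\delta^2/(2\sigma^2)}+\frac{m^3\log(m/\delta)}{\delta}\,\xi\Big)\quad\text{a.s.}
$$

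The noise term is zero when $\sigma=0$.

For $0<\xi<1$, take $\delta=\sqrt\xi$ and $r\ge m\log(m/\xi)$. The error is then $O(\sigma+m^3\sqrt\xi\log(m/\xi))$, which has the form obtained in [1] up to a logarithm. The next theorem shows that a few rules cannot achieve this, however they are combined.

**Theorem 2.6.** There is $c>0$ with the following property. Suppose that
$$0<\xi\le c,\qquad \log(1/\xi)\le cm/r,\qquad \sigma\le m^{-8}.$$
Then for every predictor that publishes $r$-panels, there is a $(\xi,\sigma)$-stream on which
$$\overline{RA}\le1-cm^{-7}\quad\text{a.s.}$$

**Remark 2.7.** In these streams the lifted parameter of [1] has norm below 2 and Euclidean drift at most $4\xi$. For $\sigma>0$ they satisfy all four assumptions of [1]. Hence, for $r\le c'm$, a guarantee $\overline{RA}\ge1-\mathcal C(\sigma+\sqrt\xi)$ for an $r$-panel predictor requires $\mathcal C\ge c'm^{-7}e^{c'm/r}$, for some $c'>0$.

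For the usual ways of combining rules, the loss of accuracy is much larger. The constant prediction $2L/(1+L)$ guarantees accuracy
$$RA_0=\frac{2L}{1+L}$$
on all data. This is 28.6% and 46.2% for the two ranges of [1].

**Theorem 2.8.** For each $\delta\in(0,1)$ there is $c=c(L,\delta)>0$ with the following property. Let $0<\xi\le c$ and $\sigma^2\log(1/\xi)\le c$. Suppose that a predictor publishes

- **(a)** $\Lambda$-stable $r$-panels, and $\log(1/\xi)\le cm/(\Lambda r)$; or
- **(b)** depth-$r$ trees, and $\log^3(1/\xi)\le cm/(r\log m)^2$; or
- **(c)** lifted functions, and $\log(1/\xi)\le cm$.

Then there is a $(\xi,\sigma)$-stream on which $\overline{RA}\le RA_0+\delta$ a.s. In case (b), all features of the stream are binary.

For a class of predictors, let the *drift tolerance* $\xi^*(\delta)$ be the supremum of those $\xi$ for which some member has $\underline{RA}\ge1-\delta$ a.s. on every $(\xi,0)$-stream.

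**Corollary 2.9.** For $r$-panels with $r\le cm$ and $\delta=m^{-8}$,
$$c\,\frac mr\le\log\frac1{\xi^*(\delta)}\le C\,\frac mr\log m .$$
The same holds for 1-stable $r$-panels and every fixed $\delta\in(0,1-RA_0)$, with constants that also depend on $\delta$. In both settings, tolerance $m^{-O(1)}$ requires $r=\Omega(m/\log m)$, and $r=m$ suffices.

## 3 Hard-Instance Construction and Performance Comparison

### 3.1 Construction Overview

Choose integers $n,J$ with $2nJ\le m$, a scale $\gamma\in(0,1/2]$, and $\eta\in\{0,1/2\}$. Unused features and coefficients are zero, as are $\chi$ and $b$. For $s\in\{\pm1\}^n$, let $\bar s\in\mathbb R^{nJ}$ consist of $J$ copies of $s$. Define $\theta^s\in\Theta$ by
$$p=\tanh\gamma\cdot(-\bar s,\bar s),\qquad q=\gamma\,(\bar s,-\bar s).$$

For $u',u\in[0,\gamma]^{nJ}$, put
$$z(u',u)=\frac{(\tanh u',\tanh u)}{\tanh\gamma},\qquad v(u',u)=\frac{(u',u)}{\gamma},\qquad \Gamma(u)=\prod_i\cosh u_i .$$
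Note that $1\le\Gamma(u)\le e^{\|u\|^2/2}$.

Consider a case with features $z(u',u)$ and $v(\tilde u',\tilde u)$. View $u'-u$ as $J$ layers in $\mathbb R^n$ and let $w$ be their sum. Define $\tilde w$ from $\tilde u'-\tilde u$ in the same way. Since $1\pm\tanh t=e^{\pm t}/\cosh t$,

$$
A_{\theta^s}(x)=\frac{e^{-s^\top w}}{\Gamma(u')\Gamma(u)},\qquad f_{\theta^s}(x)=a\,A_{\theta^s}(x)\,(1+\eta+s^\top\tilde w).\tag{1}
$$

The function $e^{-X}(1+X)$ has its unique maximum at zero. So a case with $w=\tilde w=0$ receives a longer sentence than one with $w=\tilde w$ near a positive multiple of $e_j$. In the second case, the product mitigates when $s_j=1$ and the sum mitigates when $s_j=-1$. Saturation hides which occurred.

We show that $r$ rules always confuse some pair of this kind. The predictor errs on one of the two cases. Almost every $s$ gives the same sentence there, so the error teaches it almost nothing.

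### 3.2 Comparison of Predictors

The table summarizes the results for zero noise and a fixed target accuracy in $(RA_0,1)$.

| Published function | $\log(1/\xi^*)$ |
|---|---|
| Lifted function, any estimator | $\Omega(m)$ |
| Median of $r\le cm$ rules in $\Theta$ | $\Omega(m/r)$ and $O((m/r)\log m)$ |
| Tree of depth $r\le c\sqrt m/\log m$, binary features | $\Omega\big((m/(r\log m)^2)^{1/3}\big)$ |
| Median of at most $m$ rules | $O(\log m)$ |

The obstruction comes from the product introduced in [1]. Without it, a lifted score is $\varphi^\top\vartheta=aB_0+\sum_{i=1}^4\chi_iB_i$, with each $B_i$ affine in $v$. This equals $a(B_0-\sum_iB_i)+\sum_i(a+\chi_i)B_i$, a sum of five rules.

For that model, update $\hat\vartheta$ by $(y-\hat y)\varphi/(5m+5)$, as in [13], and project onto a fixed cube containing the true parameters. Without noise, $(y-\hat y)\varphi^\top(\vartheta-\hat\vartheta)\ge(y-\hat y)^2$. Each update therefore reduces $\|\vartheta-\hat\vartheta\|^2$ by at least $(y-\hat y)^2/(5m+5)$, while drift adds $O(m\xi)$ on average. Five rules thus give accuracy $1-O(m\sqrt\xi)$.

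## 4 Conclusion

Each sentence in the SMS model comes from one rule. Yet with real-valued features and negligible noise, a predictor needs $\Omega(m/\log m)$ published rules to guarantee error $m^{-8}$ under inverse-polynomial drift. The trade-off for fewer rules is determined up to a logarithm in the exponent.

These are asymptotic worst-case results for small noise. They do not cover independent cases or secretly randomized rules, and they do not bear on the experiments in [1]. Removing the logarithm remains open, as does finding the right exponent for binary features.

## Appendix A. Proof of Main Theorems

We use two classical inequalities.

- **Hoeffding's inequality.** For uniform $s\in\{\pm1\}^n$ and $\|w\|\le\rho$, we have $\mathbb P(|s^\top w|>t)\le2e^{-t^2/(2\rho^2)}$.
- **Markov's polynomial inequality** [14]. A real polynomial $P$ of degree at most $D$ satisfies $\max|P'|\le(2D^2/l)\max|P|$ on an interval of length $l$.

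### A.1 The guarantee

**Lemma A.1.** There is $C_0\ge1$ such that the following holds for $x,x'\in\mathcal X$ and $\theta,\theta'\in\Theta$. If $\|x-x'\|_\infty\le\Delta$, $\|\theta-\theta'\|_\infty\le2\Delta$ and $A_\theta(x)\le2K$, then
$$A_{\theta'}(x')\le2A_\theta(x),\qquad|f_{\theta'}(x')-f_\theta(x)|\le\delta .$$

*Proof.* Each factor $1+p_iz_i$ is at least $1/2$ and changes by at most $3\Delta$. So $\log A$ changes by at most $6m\Delta$. The product of the other two factors of $f$ is $O(m)$ and changes by $O(m\Delta)$. Hence $f$ changes by $O(Km^2\Delta)$. ∎

**Proof of Theorem 2.5.** Step 1 is always possible. Draw $r$ rules independently in proportion to their weights. A set of relative weight at most $\alpha$ contains at least $r/2$ of them with probability at most $2^r\alpha^{r/2}<\Delta^{d+2}$. A union bound over $\mathcal E$ gives the required panel.

Every weight is always at least $\alpha W_k/(4|\mathcal N|)$. Indeed, only weights of at least twice this size are reduced, they are at most halved, and $W_k$ does not increase.

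Let $D_k=|y_{k+1}-\hat y_{k+1}|$. More than half of the panel err by at least $D_k$. By Lemma A.1, each of these members has $\ell_k\ge D_k-5\delta$. If $D_k>6\delta$, they all lie in a set of $\mathcal E$ on which $\ell_k\ge D_k-6\delta$. By Step 1, this set has weight above $\alpha W_k$, of which at most $\alpha W_k/2$ is exempt from the update. Thus
$$W_{k+1}\le W_k\exp\big(-\tfrac\alpha4(D_k-6\delta)_+\big).\tag{2}$$

Start a new time segment whenever $\theta_k$ is more than $\Delta$ in sup norm from its value at the start of the current segment. Up to time $T$ there are at most $1+(\xi+o(1))T/\Delta$ segments.

In each segment, one $\theta^*\in\mathcal N$ is within $2\Delta$ of every $\theta_k$. Lemma A.1 gives $\ell_k(\theta^*)\le(|\varepsilon_{k+1}|-\delta)_+$. The total weight at the end of the segment is at least the weight of $\theta^*$. Using (2), the weight floor, and $1-\ell/2\ge e^{-\ell}$ on $[0,1]$, we obtain on each segment

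$$\frac\alpha4\sum_k(D_k-6\delta)_+\le\log\frac{4|\mathcal N|}{\alpha}+\sum_k(|\varepsilon_{k+1}|-\delta)_+ .$$

The logarithm is $O(m\log(m/\delta))$, and $1/\alpha\le8(m/\delta)^{Cm/r}$. Also $\mathbb E(|\varepsilon_1|-\delta)_+\le\sigma e^{-\delta^2/(2\sigma^2)}$. Sum over segments, apply the strong law, and use $y_{k+1}\ge L$. ∎

### A.2 From confused pairs to streams

Fix a finitely supported prior $\nu$ on $\Theta$, together with $\xi\in(0,1/24]$, $\kappa\in(0,L/2]$ and $h\in(L,1]$.

A rule $\theta$ *agrees* with $(x,t)$ if $A_\theta(x)\le K$ and $S(f_\theta(x)+e)=S(t+e)$ for all $|e|\le\kappa$. The case $x$ has *consensus score* $t$ if this holds with $\nu$-probability at least $1-4\xi^2$.

A function $g$ is *confused* if there are cases $x^+$ and $x^-$, with consensus scores $t\ge h$ and $0$ respectively, such that $g(x^+)\le g(x^-)+\kappa$. The pairs constructed below can be chosen measurably, since they come from finite choices, explicit formulas, or closed conditions on a compact set.

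**Lemma A.2.** Suppose that every function a predictor can publish is confused, and that $\sigma^2\log(1/\xi)\le\kappa^2/4$. Then on some $(\xi,\sigma)$-stream,
$$1-\overline{RA}\ge(1-12\xi)\Big(\frac{h-L}{h+L}-\frac{2\kappa}L\Big)\quad\text{a.s.}$$

*Proof.* Divide time into blocks of length $N=\lceil1/\xi\rceil$. For each block, draw a fresh true rule $\theta\sim\nu$. The drift is at most $\xi$. Put $g_0=2hL/(h+L)$.

Starting from the actual history before the block, define an *ideal run* as follows. When the predictor publishes $g$, select $(x^-,0)$ if $g(x^-)\ge g_0$, and $(x^+,t)$ otherwise. Present the selected case, and generate its sentence from the selected score and the current noise. This run is independent of $\theta$.

Call a round *regular* if $\theta$ agrees with the selected pair and the noise has magnitude at most $\kappa$. The actual stream presents the ideal case when all earlier rounds of the block were regular and $\theta$ agrees with the current pair. Otherwise it presents $x=0$, for which $A_\theta=1$. Assumption 2.3 therefore holds.

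We have $\mathbb P(|\varepsilon_{k+1}|>\kappa)\le2\xi^2$. Conditionally on the earlier blocks, all rounds are regular with probability at least $1-6N\xi^2\ge1-12\xi$. On this event the actual and ideal runs coincide.

In a regular round with $x^-$, the sentence is $L$. The relative error is at least $g_0/L-1=(h-L)/(h+L)$. In a regular round with $x^+$, we have $y\ge\max\{L,h-\kappa\}$ and $g(x^+)<g_0+\kappa$. The relative error is at least
$$1-\frac{g_0+\kappa}{y}\ge1-\frac{g_0}h-\frac{2\kappa}L=\frac{h-L}{h+L}-\frac{2\kappa}L .$$
The strong law for bounded martingale differences, applied to the indicators of fully regular blocks, completes the proof. ∎

### A.3 Arbitrary panels

An arbitrary $\Psi$ can magnify any difference between scores, so we need an exact collision. The next lemma provides one without any assumption on the size or conditioning of the coefficients.

**Lemma A.3.** Let $1\le R\le n$, $\gamma=1/(2\sqrt n)$, $Q=[0,\gamma]^n$ and $\lambda=n^{-7/2}/300$. Let $F:\mathbb R^n\to\mathbb R^R$ be smooth. Suppose that every entry of its Jacobian is a polynomial in $\tanh u_1,\dots,\tanh u_n$, of degree at most two in each. Then there are $u,u'\in Q$ and $j$ such that
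$$F(u')=F(u),\qquad\|u'-u-\lambda e_j\|\le2\lambda\sqrt{R/n}.$$

*Proof.* Let $R_0$ be the largest rank of the Jacobian on $Q$. The case $R_0=0$ is trivial. Otherwise, select $R_0$ rows that are independent somewhere in $Q$. Let $\Omega(u)$ be the vector of their $R_0\times R_0$ minors, indexed by column sets $I$. Each minor has degree at most $2R$ in each $\tanh u_i$.

Let $u^0$ maximize $\|\Omega\|$ on $Q$, with maximum $M>0$, and put $\rho=\sqrt{R/n}$. Apply Markov's inequality to the inner product of $\Omega$ with any unit vector. Since $\tanh\gamma\ge1/(4\sqrt n)$, it gives $\|\partial\Omega/\partial u_i\|\le32R^2\sqrt n\,M$ on $Q$. Hence, for $u\in Q$ with $\|u-u^0\|_\infty\le3\lambda$,
$$\|\Omega(u)-\Omega(u^0)\|\le96R^2n^{3/2}\lambda M\le\rho M/3.\tag{3}$$

In this region the selected rows are independent. By the maximality of $R_0$, they span the whole row space of the Jacobian. The orthogonal projection $P(u)$ onto that space is smooth there, and the Cauchy–Binet formula gives
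$$\|P(u)e_j\|^2=\frac{\sum_{I\ni j}\Omega_I(u)^2}{\|\Omega(u)\|^2}.$$
Since $\operatorname{tr}P(u^0)\le R$, some $j$ has $\|P(u^0)e_j\|\le\rho$. By (3), throughout the region,
$$\|P(u)e_j\|\le\frac{\rho+\rho/3}{1-\rho/3}\le2\rho .$$

Choose $u\in[2\lambda,\gamma-2\lambda]^n$ with $\|u-u^0\|_\infty\le2\lambda$. Follow the vector field $e_j-P(\cdot)e_j$ from $u$ for time $\lambda$, ending at $u'$. Its speed is at most one, so the path stays in the region. The field lies in the kernel of the Jacobian, so $F(u')=F(u)$. It differs from $e_j$ by at most $2\rho$, which gives the distance bound. ∎

**Proof of Theorem 2.6.** Use Section 3.1 with $n=\lfloor m/2\rfloor$, $J=1$, $\gamma=1/(2\sqrt n)$, $\eta=0$ and uniform $s$. For each member $(\hat b,\hat p,\hat q,\hat\eta)$ of a given panel, form the two functions
$$\prod_{i=1}^n\Big(1+\hat p_i\frac{\tanh u_i}{\tanh\gamma}\Big),\qquad\sum_{i=1}^n\hat q_iu_i .$$
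Together with $\log\Gamma(u)$, these are $R=2r+1$ functions satisfying the hypothesis of Lemma A.3. For small $c$ we have $R\le n$. Take $u,u',j$ from that lemma.

Put $\zeta=\lambda^2/32$, $h=L(1+\zeta)$, $\kappa=L\zeta/12$ and $a=h\Gamma(u)^2\le he^{1/4}<1$. Define two cases with starting point $a$:

- $x^+$ has features $z(u,u)$ and $v(u,u)$;
- $x^-$ has features $z(u',u)$ and $v(u',u)$.

The second halves of their feature vectors coincide, and $F(u')=F(u)$. So every member gives them the same score, and $g(x^+)=g(x^-)$.

By (1) and $\Gamma(u')=\Gamma(u)$,
$$f_{\theta^s}(x^+)=h,\qquad f_{\theta^s}(x^-)=he^{-X}(1+X),\qquad X=s^\top(u'-u).$$
By Hoeffding's inequality, $|X-\lambda s_j|\le\lambda/2$ except with probability $2e^{-n/(32R)}$. This is at most $4\xi^2$ for small $c$. We have $e^{-X}(1+X)\le1-X^2/4$ for $|X|\le1/2$. Outside the exceptional event, therefore,
$$f_{\theta^s}(x^-)\le h(1-2\zeta)\le L-\kappa,$$
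and $A_{\theta^s}(x^\pm)\le e^{|X|}\le K$. Thus $g$ is confused.

Since $\kappa$ has order $m^{-7}$ and $\sigma^2\log(1/\xi)\le cm^{-15}$, Lemma A.2 applies for small $c$. It gives $1-\overline{RA}\ge\frac12(\zeta/3-\zeta/6)=\zeta/12$, as required.

Finally, the lifted parameter has squared norm $(1+\|q\|^2)\prod_i(1+p_i^2)\le\frac32e^{1/2}<4$ and changes once per block. This justifies Remark 2.7. ∎

### A.4 Collapse to a constant sentence

Throughout this part, $h=1$ and $\kappa=\delta L/10$. By Lemma A.2 with $c$ small, Theorem 2.8 follows once we show that every function in the relevant class is confused.

**Lemma A.4.** In (1), let $a=1$, $\eta=1/2$ and $\Gamma(u')\Gamma(u)\le1.05$. Let $s$ be uniform, and suppose that $400\rho^2\log(1/\xi)\le1$.

1. If $\|w\|,\|\tilde w\|\le\rho$, the case has consensus score $1+\kappa$.
2. If $\|w-\tau e_j\|,\|\tilde w-\tau e_j\|\le\rho$, the case has consensus score $0$.

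*Proof.* By Hoeffding's inequality, with probability at least $1-4\xi^2$, both $s^\top w$ and $s^\top\tilde w$ are within $0.1$ of $0$ in part 1, and of $\tau s_j$ in part 2. Then $A_{\theta^s}\le K$.

In part 1, the score is at least $1.4e^{-0.1}/1.05>1.2\ge1+\kappa$. In part 2, it is negative if $s_j=-1$, and at most $e^{1-\tau}(\tau+5/2)\le L-\kappa$ if $s_j=1$. ∎

**Proof of Theorem 2.8(a).** Take $\gamma=\eta=1/2$, $J=\lceil C_1\Lambda/\kappa\rceil$ with $C_1=C_1(L)$ large, and $n=\lfloor m/(2J)\rfloor$.

For each panel member, sum the $J$ layers of its first $nJ$ coefficients $\hat p_i$. Do the same for $\hat q$. This gives $2r$ vectors in $\mathbb R^n$. Let $P$ be the orthogonal projection onto their span. Choose $j$ with $\|Pe_j\|^2\le2r/n$, and set $w=\tau(e_j-Pe_j)$.

Let $u'$ and $u$ consist of $J$ copies of $w_+/J$ and $w_-/J$, respectively. Their entries lie in $[0,1/2]$, and $\|u'\|^2+\|u\|^2\le\tau^2/J$. With $a=1$, build both feature vectors of $x^+$ from $(u,u)$, and those of $x^-$ from $(u',u)$. For small $c$, Lemma A.4 applies with $\rho=\tau\sqrt{2r/n}$. The consensus scores are $1+\kappa$ and $0$.

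Since $Pw=0$, each member has the same additive factor on the two cases. Uniformly for $|\hat p_i|\le1/2$ and $0\le t\le1/2$,
$$\log\Big(1+\hat p_i\frac{\tanh t}{\tanh\gamma}\Big)=\frac{\hat p_it}{\tanh\gamma}+O(t^2).$$
The linear terms also cancel because $Pw=0$. So the logarithms of the member's two products differ by $O(\tau^2/J)$.

If the additive factor is nonpositive, both of the member's sentences equal $L$. Otherwise they differ by $O(\tau^2/J)$, because $t\mapsto S(e^t)$ is 1-Lipschitz. Stability gives $|g(x^+)-g(x^-)|=O(\Lambda\tau^2/J)\le\kappa$. ∎

For part (b), write $Z=(Z_1,\dots,Z_{2J})$ with $Z_l\in\{\pm1\}^n$. The two *half-averages* of $Z$ are the averages of its first $J$ and last $J$ layers. Call a test *nested* if, for each $l$, the sets of accepted continuations of the prefixes of length $l$ are totally ordered by inclusion.

**Lemma A.5.** Consider a depth-$r$ decision tree with nested tests. Put $H=2r\log(16Jr+1)$ and $\beta^2=H/n+n/J$. Then there are an index $j$ and two inputs reaching the same leaf with the following property. Both half-averages of the first input are within $6\beta$ of $0$, and both half-averages of the second are within $6\beta$ of $e_j/2$.

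*Proof.* **Step 1: a partition into boxes.** Let $D=16Jr$. Consider one test, with $Z$ uniform on a box $B_1\times\dots\times B_{2J}$. For a prefix $\pi$, let $\mathrm{Acc}(\pi)$ be its set of accepted continuations in the box, and let $\mathrm{pr}(\pi)$ be the probability of that set. Group the prefixes of each length by $\lfloor D\,\mathrm{pr}(\pi)\rfloor$. In each group, fix representatives with the smallest and largest accepted sets.

Start from empty prefixes. Let $\pi_l^-$ be the smallest representative of the group of $(\pi^-_{l-1},Z_l)$, and let $\pi_l^+$ be the largest representative of the group of $(\pi^+_{l-1},Z_l)$. Appending $Z_l$ preserves inclusions and the expectation of $\mathrm{pr}$. Passing to a representative changes $\mathrm{pr}$ by at most $1/D$. By induction,
$$\mathrm{Acc}(\pi_l^-)\subseteq\mathrm{Acc}(Z_1,\dots,Z_l)\subseteq\mathrm{Acc}(\pi_l^+),\qquad\mathbb E\big[\mathrm{pr}(\pi_l^+)-\mathrm{pr}(\pi_l^-)\big]\le2l/D .$$
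At $l=2J$, both probabilities are 0 or 1. They coincide, and so determine the outcome of the test, except with probability $4J/D=1/(4r)$.

The inputs producing a given sequence of representatives form a sub-box $\prod_lB'_l$. Given the earlier representatives, $Z_l$ is uniform on $B_l$, which is split into at most $(D+1)^2$ parts. Hence $\mathbb E\log(|B_l|/|B_l'|)\le2\log(D+1)$.

Apply this procedure along the tree, starting from the whole cube and stopping if a test is undetermined. We obtain a partition into boxes. For uniform $Z$, its box $\mathcal B=\prod_lB_l$ lies within one leaf with probability at least $3/4$, and $\mathbb E\log(2^n/|B_l|)\le H$ for every $l$.

**Step 2: choice of a box.** Let $\mu_l=\mathbb E[Z_l\mid\mathcal B]$. Subadditivity of entropy and Pinsker's inequality give $\|\mu_l\|^2\le2\log(2^n/|B_l|)$. For either half, let $\bar Z$ be its average and, summing over that half, define
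$$M=\frac1J\sum_l\mu_l\mu_l^\top,\qquad E=\mathbb E\Big[\frac1J\sum_lZ_lZ_l^\top\Bigm|\mathcal B\Big]-I .$$
Then $\mathbb E\operatorname{tr}M\le2H$ and $\mathbb E\|\bar Z\|^2=n/J$. Jensen's inequality gives $\mathbb E\|E\|_F^2\le n^2/J$. Consequently
$$V=\sum_{\text{halves}}\Big(\frac{\operatorname{tr}M+\|E\|_F^2}{n}+\mathbb E\big[\|\bar Z\|^2\mid\mathcal B\big]\Big)$$
has mean at most $4\beta^2$. Fix a box that lies within one leaf and has $V\le6\beta^2$. By the last term of $V$, it contains the first required input.

**Step 3: the second input.** In either half, the average covariance of the layers in this box is $\Sigma=I+E-M\succeq0$. From $\operatorname{tr}(M\Sigma)\ge0$ we get $\|M\|_F^2\le\operatorname{tr}M+\|M\|_F\|E\|_F$, and so $\|M\|_F^2\le2\operatorname{tr}M+\|E\|_F^2$. It follows that
$$\|\Sigma-I\|_F^2\le4\big(\operatorname{tr}M+\|E\|_F^2\big).$$
Some $j$ therefore has $\sum_{\text{halves}}\|(\Sigma-I)e_j\|^2\le4V$.

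Now draw the layers independently, giving $Z_l$ the density $1+\frac12(Z_{lj}-\mu_{lj})\ge0$ with respect to the uniform law on $B_l$. A half-average then has mean $\bar\mu+\frac12\Sigma e_j$, where $\bar\mu=J^{-1}\sum_l\mu_l$, and total variance at most $n/J$. Under this law,
$$\sum_{\text{halves}}\mathbb E\|\bar Z-e_j/2\|^2\le\frac{2n}J+\sum_{\text{halves}}\Big(2\|\bar\mu\|^2+\tfrac12\|(\Sigma-I)e_j\|^2\Big)\le2\beta^2+4V\le26\beta^2 .$$
So the box also contains the second required input. ∎

**Proof of Theorem 2.8(b).** Take
$$n=\lceil(6rm\log m)^{1/3}\rceil,\qquad J=\lfloor m/(2n)\rfloor,\qquad\gamma=2\tau/J,\qquad\eta=1/2 .$$
For small $c$, the hypothesis gives $H\le6r\log m$ and
$$\beta^2=O\Big(\big((r\log m)^2/m\big)^{1/3}\Big)=O\big(c^{1/3}/\log(1/\xi)\big).$$
In particular, $\gamma\le1/2$.

Encode $Z$ as a case with $a=1$. Use its first half to define $z$ through $u'=\gamma(1+Z)/2$ and $u=\gamma(1-Z)/2$. Use its second half to define $v$ in the same way. All features are binary. The vectors $w,\tilde w$ are $2\tau$ times the half-averages, and
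$$\Gamma(u')\Gamma(u)=(\cosh\gamma)^{nJ}\le e^{2\tau^2n/J}\le1.05 .$$

Each test has the form $AB\ge t$. Here $A$ is a product of positive functions of the first $J$ layers, and $B$ is a sum of functions of the last $J$. After a prefix of length at most $J$, the test reads $A_{\rm rest}B\ge t/A_{\rm prefix}$. After a longer prefix, it reads $B_{\rm rest}\ge t/A-B_{\rm prefix}$. In both cases the prefix affects only the threshold, so the test is nested.

Lemma A.5 gives two cases with the same prediction. For small $c$, Lemma A.4 applies with $\rho=12\tau\beta$ and shows that their consensus scores are $1+\kappa$ and $0$. ∎

**Proof of Theorem 2.8(c).** Let $n=\lfloor m/3\rfloor$, and let $s_1,\dots,s_n$ be independent signs with $\mathbb P(s_i=1)=5/8$. Give the $i$-th triple of conviction-related features the coefficients $(s_i/2,-s_i/4,1/15)$ and the values $(t_i,1,1)$. Set $a=1$ and everything else to zero. The score equals $A_\theta$ and is
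$$\prod_{i=1}^n\psi(s_i,t_i),\qquad\psi(s,t)=\tfrac{16}{15}\big(1+\tfrac{st}2\big)\big(1-\tfrac s4\big).$$

At the centre $t=(\frac12,\dots,\frac12)$, the score is 1 for every $s$. For $s_i=1,-1$, the factor takes the values $6/5,\,2/3$ at $t_i=1$, and $4/5,\,4/3$ at $t_i=0$. In both cases $\mathbb E\sqrt\psi\le0.993$. At any vertex of $[0,1]^n$, the score therefore exceeds $L/2$ with probability at most $0.993^n\sqrt{2/L}$. This is at most $4\xi^2$ for small $c$.

So the centre has consensus score 1, and every vertex has consensus score 0. Since $\hat f$ is affine in each $t_i$, its value at the centre is the average of its values at the vertices. Since $G$ is nondecreasing, some vertex receives a prediction at least as large as that of the centre. Thus $g$ is confused. ∎

**Proof of Corollary 2.9.** For the lower bounds on $\log(1/\xi^*)$, take $\xi=e^{-cm/r}$ in Theorem 2.6, or in Theorem 2.8(a) with slack $(1-RA_0-\delta)/2$.

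For the upper bounds, apply Theorem 2.5 with accuracy parameter $\delta/(2C)$ and the largest odd integer not exceeding $r$. For every $r\le m$, the drift term is at most $\delta/2$ once $\xi\le m^{-C'm/r}$, with $C'$ sufficiently large. ∎
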